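\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\hG}{\hat{\Gamma}}
\newcommand{\hb}{\hat{\beta}}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tv}{vec}

\begin{document}

\begin{center}
{\large\bf A Short Proof of Error Bounds for the Weighted LASSO\\
in Stable Gaussian Vector Auto-Regressive Models}\\[8pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
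Wang, Safikhani, Zhu and Matteson gave error bounds for weighted $l_1$ regularized estimation of a stable Gaussian vector auto-regression. Their argument imports a restricted eigenvalue inequality and a deviation inequality from earlier work. We give a short proof from first principles that includes both. The design is tested only on finitely many integer vectors, and one averaging identity carries the result to all vectors. No net argument, sparse eigenvalue bound or Hanson--Wright inequality is needed. With explicit choices of two absolute constants, we obtain their exactly sparse theorem in full, with smaller bounds and a sample size that is linear rather than quadratic in their condition number. Their weakly sparse theorem is false as printed in the arXiv version, and we give a counterexample. We prove it with the approximation error measured in the weighted norm, the consistency condition weighted accordingly, and an $l_1$ coefficient smaller than the one derived in their proof.

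\vspace{6pt}
\noindent{\it Key words and phrases:} Maurey's empirical method, restricted eigenvalue, vector auto-regression, weak sparsity, weighted LASSO.
\end{quotation}

\section{Introduction}

A vector auto-regressive (VAR) model of order $p$ on $m$ sites has $pm^2$ coefficients, often far more than the data can determine without regularization. Wang, Safikhani, Zhu and Matteson (2020), cited below as WSZM, penalize each coefficient by a weight that grows with spatial distance and temporal lag. For stable Gaussian processes they bound the estimation error under exact sparsity (their Theorem 1) and under weak sparsity (their Theorem 2). All our references are to the arXiv version of their paper.

Most of the work behind these theorems lies in two inequalities taken from Basu and Michailidis (2015). The first is a restricted eigenvalue (RE) inequality. It is proved by applying the Hanson--Wright inequality in a fixed direction, passing to all sparse directions through a net, and passing to all directions through a convex hull lemma of Loh and Wainwright (2012). The second bounds the correlation between regressors and innovations, and it is proved by polarization and an estimate of a cross-spectral density. Recent work on weighted penalties still rests on these two results (Bai, 2026). Among the alternatives, Melnyk and Banerjee (2016) use generic chaining. Kock and Callot (2015) control the Gram matrix entry by entry, which is elementary but requires a sample size quadratic in the sparsity.

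This paper replaces that machinery by one union bound. Let $H$ be a symmetric matrix with $z'Hz\ge0$ whenever $z$ is a sum of $n$ signed coordinate vectors. Averaging over a random such sum shows that
\[
\theta'H\theta\ \ge\ -\frac{\max_jH_{jj}}{n-1}\,\|\theta\|_1^2\qquad\text{for every }\theta .
\]
When $H$ is the sample Gram matrix minus a multiple of the identity, this is already the RE inequality. We therefore need only a lower tail bound for finitely many fixed vectors and an upper tail bound for the diagonal. Both follow from the Gaussian integral. The same diagonal bound gives the second inequality by successive conditioning. The shorter proof also yields more: the factor $\omega^2$ in the sample size of WSZM, where $\omega$ is a spectral condition number, drops to $\omega$.

The closest earlier arguments are the transfer principle of Oliveira (2013, Lemma 5.1) and its version in Lecu\'e and Mendelson (2017, Lemma 2.7). The averaging identity is the one used there, and it is an instance of Maurey's empirical method. Those authors treat independent observations. They first prove a uniform lower bound over all sparse vectors, by a PAC-Bayesian argument and by VC theory respectively. Our simplification is to omit that stage, since the average visits only finitely many vectors. Nesterov (2003) used such a finite grid in quadratic optimization. One-sided Laplace transform bounds for Gaussian auto-regressions appear in Ziemann (2022), where they are combined with a net. Our final deterministic step is the usual LASSO argument (Bickel, Ritov and Tsybakov, 2009; Negahban et al., 2012; WSZM), carried out once for both kinds of sparsity.

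We recover Theorem 1 of WSZM in full, with the two absolute constants left unspecified there fixed as in Section 2.1. Their Theorem 2 cannot be proved as printed, because its $l_2$ bound and its consistency claim are false for general weights (Proposition \ref{prop:counter}). We prove it with the weights restored in the approximation error and in the weak sparsity constraint. Its $l_1$ inequality is also printed with a coefficient $2+r_w$, where $r_w$ is a ratio of weights, although its proof gives $2+2r_w$. Our coefficient $\frac43(1+r_w)$ is always below the latter, and is at most the former when $r_w\le2$.

\paragraph{Outline of the Paper:} Section 2 states the results and compares them with those of WSZM. Section 3 concludes. The supplement at the end contains all proofs.

\paragraph{Notation:} For an index set $J$, $|J|$ is its size, $J^C$ its complement, and $v_J$ the restriction of a vector $v$ to $J$. The coordinate vectors are $e_j$. Transpose and conjugate transpose are written $A'$ and $A^H$, and $\|A\|_F$ is the Frobenius norm. The extreme eigenvalues of a Hermitian matrix are $\Lambda_{\min}$ and $\Lambda_{\max}$, and $A\preceq B$ means that $B-A$ is positive semidefinite. The symbol $\gtrsim$ hides an absolute constant.

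\section{Weighted LASSO for High-Dimensional Vector Autoregression}

We observe $X_1,\dots,X_T\in\mathbb R^m$ from the model
\[
X_t=\Phi_1^*X_{t-1}+\dots+\Phi_p^*X_{t-p}+\varepsilon_t,\qquad \varepsilon_t\ \text{i.i.d. } N(0,\Sigma).
\]
Put $N=T-p$, $q=pm^2$ and $L=\log q=\log p+2\log m$. For $p<t\le T$, let $\bY$, $\bX$ and $\bE$ have rows $X_t'$, $(X_{t-1}',\dots,X_{t-p}')$ and $\varepsilon_t'$. Then $\bY=\bX\bB^*+\bE$ with $\bB^*=(\Phi_1^*,\dots,\Phi_p^*)'$. Write $\beta=\tv(\bB)\in\mathbb R^q$, and let $\Omega(\beta)=\sum_jw_j|\beta_j|$ with deterministic weights $w_j\ge0$. The estimator $\hb$ is any minimizer of
\begin{equation}\label{eq:obj}
N^{-1}\|\bY-\bX\bB\|_F^2+\lambda_N\Omega(\beta).
\end{equation}
Up to a constant, this objective equals $-2\beta'\hat\gamma+\beta'\hG\beta+\lambda_N\Omega(\beta)$, where
\[
S=\bX'\bX/N,\qquad \hG=I_m\otimes S,\qquad \hat\gamma=\tv(\bX'\bY)/N .
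\]
The estimation error is denoted by $v=\hb-\beta^*$.

\subsection{Model Assumption}

\begin{assumption}\label{ass}
The matrix $\bPhi(z)=I_m-\sum_{l=1}^p\Phi_l^*z^l$ is invertible for $|z|\le1$, the process $\{X_t\}$ is stationary, and $\Sigma$ is positive definite.
\end{assumption}

Let $\mu_{\min}(\bPhi)$ and $\mu_{\max}(\bPhi)$ be the smallest and largest eigenvalues of $\bPhi^H(z)\bPhi(z)$ over $|z|=1$. Let $\tilde\Phi$ be the companion matrix, with first block row $(\Phi_1^*,\dots,\Phi_p^*)$ and identity blocks on the subdiagonal. Define $\mu_{\min}(\tilde\bPhi)$ in the same way from $\tilde\bPhi(z)=I_{pm}-z\tilde\Phi$. The constants of WSZM are
\begin{gather*}
\alpha=\frac{\Lambda_{\min}(\Sigma)}{2\mu_{\max}(\bPhi)},\qquad
\omega=a_1\frac{\Lambda_{\max}(\Sigma)}{2\alpha\,\mu_{\min}(\tilde\bPhi)},\\
\bQ=a_2\Lambda_{\max}(\Sigma)\left[1+\frac{1+\mu_{\max}(\bPhi)}{\mu_{\min}(\bPhi)}\right].
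\end{gather*}
They leave the absolute constants $a_1,a_2$ unspecified. We allow any fixed $a_1\ge12$ and $a_2\ge3$. We also put
\[
M=\Lambda_{\max}(\Sigma)/\mu_{\min}(\bPhi),\qquad \kappa=pM/\alpha .
\]
Our error bounds involve $\kappa$ in place of $\omega$. To compare them with those of WSZM we use the following relation, checked in Section S.3:
\begin{equation}\label{eq:compare}
2p\le\kappa\le\omega/6 .
\end{equation}
The next statement contains all the probability needed for the error bounds.

\begin{proposition}\label{prop:event}
Suppose Assumption \ref{ass} holds, $q\ge2$ and $N\ge160pL$. With probability at least
\begin{equation}\label{eq:prob}
1-2\exp\{-N/(22p)\}-2\exp(-L),
\end{equation}
we have $\max_jS_{jj}\le2M$ and
\begin{align}
\theta'\hG\theta&\ge\alpha\|\theta\|_2^2-160\,\alpha\kappa\frac LN\|\theta\|_1^2\quad\text{for all }\theta\in\mathbb R^q,\label{eq:RE}\\
\|\hat\gamma-\hG\beta^*\|_\infty&\le\tfrac12\bQ\sqrt{L/N}.\label{eq:dev}
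\end{align}
\end{proposition}

Each theorem below concerns an index set $J$ and the quantities
\[
k=|J|,\qquad \underline w=\min_{j\in J^C}w_j,\qquad r_w=\max_{j\in J}w_j/\underline w .
\]
For these to be defined, $J$ and $J^C$ are understood to be nonempty. The sample size condition is
\begin{equation}\label{eq:N}
N\ge2500\,(1+r_w)^2\,\kappa\,kL .
\end{equation}

\subsection{Convergence Rate under Exact Sparsity}

Here $J=\supp(\beta^*)$. The weights on $J^C$ are assumed positive, and all weights are scaled so that $\underline w=1$. Weights on $J$ may vanish.

\begin{theorem}\label{thm:exact}
Suppose Assumption \ref{ass} and \eqref{eq:N} hold, and $\lambda_N\ge4\bQ\sqrt{L/N}$. With probability at least \eqref{eq:prob},
\begin{gather*}
\|v\|_2\le\frac{1+4r_w}{4\alpha}\sqrt k\,\lambda_N,\qquad
\|v\|_1\le\frac{(1+r_w)(1+4r_w)}{3\alpha}k\lambda_N,\\
v'\hG v\le\frac{(1+4r_w)^2}{32\alpha}k\lambda_N^2 .
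\end{gather*}
On the same event, with $s_0=\min_{j\in J}|\beta_j^*|$ and $\tilde\beta_j=\hb_jI(|\hb_j|>\lambda_N)$,
\[
|J\setminus\supp(\hb)|\le\frac{(1+r_w)(1+4r_w)}{3s_0\alpha}k\lambda_N,\qquad
|\supp(\tilde\beta)\setminus J|\le\frac{(1+4r_w)^2}{12\alpha}k .
\]
\end{theorem}

\paragraph{Remarks.}
(a) WSZM assume $N\gtrsim(1+r_w)^2\max\{\omega^2,1\}kL$. Their probability bound is
\[
1-b_1\exp(-b_2N\min\{\omega^{-2},1\})-b_3\exp(-b_4L).
\]
By \eqref{eq:compare}, their sample size condition implies \eqref{eq:N}, and it still does with $\omega$ in place of $\omega^2$. Also \eqref{eq:prob} is at least their probability with $b_1=b_3=2$, $b_2=1/22$ and $b_4=1$.

(b) The five numerical factors in their Theorem 1 are $1+2r_w$, $2(1+r_w)(1+2r_w)$, $(1+2r_w)^2/2$, $2(1+r_w)(1+2r_w)$ and $(1+2r_w)^2$. Each of ours is smaller, because $1+4r_w\le2(1+2r_w)$. Thus Theorem \ref{thm:exact} contains their theorem.

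\subsection{Convergence Rate under Weak Sparsity}

Now all weights are positive, $\beta^*$ need not be sparse, and $J=J_\eta=\{j:|\beta_j^*|>\eta\}$ for a threshold $\eta$. We measure the discarded coefficients by
\[
\rho=\sum_{j\in J^C}w_j|\beta_j^*|/\underline w .
\]
{\bf Definition (Weighted Weak Sparsity Constraint):} A sequence of models, weights and thresholds satisfies this constraint if
\begin{equation}\label{eq:weak}
(1+r_w)^2k=o\left(\frac{\alpha^2}{\bQ^2}\frac NL\right)\quad\text{and}\quad
\rho=o\left(\min\left\{\frac\alpha\bQ,1,\frac1\omega\right\}\sqrt{\frac NL}\right).
\end{equation}

The constraint of WSZM has $k$ and $\|\beta^*_{J^C}\|_1$ on the left-hand sides. The two constraints are equivalent when the ratio of the largest weight to the smallest stays bounded. This covers the LASSO, and both weight functions in their equation (2.3) with fixed tuning constants.

\begin{theorem}\label{thm:weak}
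Suppose Assumption \ref{ass} holds. Let $\lambda=4\bQ\sqrt{L/N}$ and $\lambda_N=\lambda/\underline w$. If \eqref{eq:N} holds, then with probability at least \eqref{eq:prob},
\begin{align}
\|v\|_2&\le\frac{1+4r_w}{4\alpha}\sqrt k\,\lambda+\sqrt{\frac{2\lambda\rho}{\alpha}}+96\rho\sqrt{\frac{\kappa L}N},\label{eq:l2}\\
\|v\|_1&\le\tfrac43(1+r_w)\sqrt k\,\|v\|_2+\tfrac83\rho,\label{eq:l1}\\
v'\hG v&\le\tfrac18(1+4r_w)\sqrt k\,\lambda\|v\|_2+\lambda\rho.\label{eq:pred}
\end{align}
If \eqref{eq:N} and \eqref{eq:weak} hold as $T,m\to\infty$, then $\|v\|_2\to0$ in probability. When $p$ is bounded, \eqref{eq:weak} alone suffices for this conclusion.
\end{theorem}

\paragraph{Remarks.}
(a) Put $\rho_0=r_w\|\beta^*_{J^C}\|_1$ and
\[
U(y)=\frac{1+2r_w}{\alpha}\sqrt k\,\lambda+2\sqrt{\frac{\lambda y}\alpha}+\frac{4\max\{\omega,1\}}{\bQ}\lambda y .
\]
The proof of Theorem 2 in WSZM arrives at
\begin{equation}\label{eq:source}
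\begin{gathered}
\|v\|_2\le U(\rho_0),\qquad \|v\|_1\le(2+2r_w)\sqrt k\,\|v\|_2+4\rho_0,\\
v'\hG v\le\tfrac12(1+2r_w)\sqrt k\,\lambda\|v\|_2+2\lambda\rho_0 .
\end{gathered}
\end{equation}
By \eqref{eq:compare} we have $96\sqrt\kappa\le72\kappa\le12\omega$, so the right side of \eqref{eq:l2} is at most $\frac34U(\rho)$. Hence Theorem \ref{thm:weak} gives all of \eqref{eq:source} with $\rho$ in place of $\rho_0$, under their hypotheses and with their probability.

(b) The first display of their proof uses $\rho\le\rho_0$, by bounding the weights on $J^C$ by the largest weight on $J$. Whenever $\rho\le\rho_0$ is true, we obtain \eqref{eq:source} unchanged. It is true for the LASSO and when $\beta^*_{J^C}=0$. It is false whenever $r_w<1$ and $\beta^*_{J^C}\ne0$.

(c) Their statement prints $2+r_w$ for the coefficient $2+2r_w$ in \eqref{eq:source}. Inequality \eqref{eq:l1} gives this smaller coefficient for $r_w\le2$, and we do not claim it for $r_w>2$. Its explicit consequence does hold for every $r_w$, since \eqref{eq:l1} and Remark (a) give $\|v\|_1\le(1+r_w)\sqrt k\,U(\rho)+\frac83\rho$.

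\medskip
The next result shows that neither the weighted error $\rho$ nor the factor $(1+r_w)^2$ in \eqref{eq:weak} can simply be returned to its original form.

\begin{proposition}\label{prop:counter}
Let $p=1$, $m=N\to\infty$, $\Sigma=I_m$ and $\lambda_N=4\bQ\sqrt{L/N}$. Let the only nonzero entries of the transition matrix be $\Phi^*_{11}=1/2$ and $\Phi^*_{12}=1/4$. Give $\Phi_{11}$ any fixed weight in $(0,1]$, give $\Phi_{12}$ weight $W$, and give all other entries weight $1$.
\begin{itemize}
\item[(a)] If $W=N^2$ and $\eta=1/4$, all hypotheses of Theorem 2 of WSZM hold for large $N$, including their weak sparsity constraint, and $U(\rho_0)\to0$. However, $\Pr(\|v\|_2\ge1/8)\to1$. This is so for any fixed $a_1,a_2>0$.
\item[(b)] If $W=c\sqrt{N/L}$ for a small constant $c>0$ and $\eta=0$, then $k=2$, $\rho=0$ and \eqref{eq:N} holds for large $N$. However, $\hb$ is not consistent.
\end{itemize}
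\end{proposition}

\section{Conclusion and Discussion}

For a stable Gaussian VAR, the weighted LASSO bounds follow from three scalar Chernoff bounds, a union bound, an averaging identity and the optimality condition. The dynamics enter in only two ways: the covariance matrix of the sample lies between $2\alpha I$ and $MI$, and each innovation is independent of the past. We have not optimized the numerical constants. As in the theory of WSZM, the weights are treated as fixed, so their selection by cross-validation is not analyzed.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bai, P. (2026). High-dimensional multivariate VAR estimation with spatio-temporal structure. arXiv:2605.00806.
\item Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. {\it Ann. Statist.} 43, 1535--1567.
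\item Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. {\it Ann. Statist.} 37, 1705--1732.
\item de la Pe\~na, V. H., Lai, T. L. and Shao, Q.-M. (2009). {\it Self-Normalized Processes}. Springer.
\item Kock, A. B. and Callot, L. (2015). Oracle inequalities for high dimensional vector autoregressions. {\it J. Econometrics} 186, 325--344.
\item Lecu\'e, G. and Mendelson, S. (2017). Sparse recovery under weak moment assumptions. {\it J. Eur. Math. Soc.} 19, 881--904. Numbering as in arXiv:1401.2188.
\item Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. {\it Ann. Statist.} 40, 1637--1664.
\item Melnyk, I. and Banerjee, A. (2016). Estimating structured vector autoregressive models. {\it Proc. ICML}. arXiv:1602.06606.
\item Negahban, S., Ravikumar, P., Wainwright, M. J. and Yu, B. (2012). A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers. {\it Statist. Sci.} 27, 538--557.
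\item Nesterov, Yu. (2003). Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper 2003/71.
\item Oliveira, R. I. (2013). The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903.
\item Wang, Z., Safikhani, A., Zhu, Z. and Matteson, D. S. (2020). Regularized estimation in high-dimensional vector auto-regressive models using spatio-temporal information. arXiv:2012.10030. Journal version: {\it Statist. Sinica} 33 (2023), 1271--1294.
\item Ziemann, I. (2022). A note on the smallest eigenvalue of the empirical covariance of causal Gaussian processes. arXiv:2212.09508.
\end{list}}

\renewcommand{\thesection}{S}
\section{Detailed Proofs}

\subsection{Proof of Proposition 1}

\paragraph{Covariance.} Stack the sample as $V=(X_1',\dots,X_T')'$. Then
\begin{equation}\label{eq:cov}
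2\alpha I\preceq\Cov(V)\preceq MI .
\end{equation}
This is the classical Toeplitz bound (see Basu and Michailidis, 2015, Proposition 2.3), and we recall its proof. By Assumption \ref{ass}, $X_t=\sum_{h\ge0}\Psi_h\varepsilon_{t-h}$, where $\sum_h\Psi_hz^h=\bPhi(z)^{-1}$. For real vectors $g_1,\dots,g_T$ it follows that $\sum_tg_t'X_t=\sum_sc_s'\varepsilon_s$, where $\sum_sc_sz^s=\bPhi^H(z)^{-1}\sum_tg_tz^t$ on $|z|=1$. If $\sum_t\|g_t\|_2^2=1$, Parseval's identity puts $\sum_s\|c_s\|_2^2$ between $1/\mu_{\max}(\bPhi)$ and $1/\mu_{\min}(\bPhi)$. So the variance $\sum_sc_s'\Sigma c_s$ lies between $2\alpha$ and $M$.

\paragraph{Fixed vectors.} For $y\sim N(0,C)$ and $I+2uC$ positive definite, the Gaussian integral gives
\begin{equation}\label{eq:laplace}
\E\exp(-u\|y\|_2^2)=\det(I+2uC)^{-1/2}.
\end{equation}
Fix a unit vector $\theta\in\mathbb R^{pm}$ and write $\bX\theta=AV$ with $A$ deterministic. Each of the $N$ rows of $A$ is a unit vector. Also $\|AV\|_2^2\le\|\bX\|_F^2\le p\|V\|_2^2$ for every value of $V$, since each entry of $V$ occurs at most $p$ times in $\bX$. Thus the eigenvalues $\nu_i$ of $AA'$ lie in $[0,p]$ and sum to $N$.

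By \eqref{eq:cov}, $C=\Cov(\bX\theta)\succeq2\alpha AA'$. Take $u=1/(4\alpha p)$. Since $1+x\ge2^x$ on $[0,1]$,
\[
\det(I+2uC)\ge\prod_i(1+\nu_i/p)\ge2^{N/p}.
\]
Markov's inequality and \eqref{eq:laplace} now give
\begin{equation}\label{eq:lower}
\Pr(\theta'S\theta<\alpha)\le e^{N/(4p)}\,2^{-N/(2p)}\le e^{-0.096N/p}.
\end{equation}
Each column of $\bX$ is a subvector of $V$, so its covariance is at most $MI$. The choice $u=-1/(4M)$ gives in the same way
\begin{equation}\label{eq:upper}
\Pr(S_{jj}>2M)\le e^{-N/2}\,2^{N/2}\le e^{-0.096N/p}.
\end{equation}

\paragraph{All vectors.} Let $n=\lfloor N/(40pL)\rfloor$. Since $N\ge160pL$, we have $n-1\ge N/(80pL)$. Let $G$ be the set of sums of $n$ vectors from $\{\pm e_1,\dots,\pm e_{pm}\}$, with repetition allowed. Both $|G|$ and $pm$ are at most $(2pm)^n\le q^{2n}\le e^{0.05N/p}$. Put $H=S-\alpha I$. By \eqref{eq:lower}, \eqref{eq:upper} and the union bound,
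\begin{equation}\label{eq:grid}
z'Hz\ge0\ \text{ for all }z\in G,\qquad \max_jS_{jj}\le2M,
\end{equation}
except with probability $2e^{-0.046N/p}\le2e^{-N/(22p)}$.

Fix data satisfying \eqref{eq:grid}, and fix $\theta\in\mathbb R^{pm}$ with $\|\theta\|_1=1$. Let $Z$ be the sum of $n$ independent vectors, each equal to $\mathrm{sign}(\theta_j)e_j$ with probability $|\theta_j|$. Each summand has mean $\theta$, and $Z\in G$. Averaging over $Z$ alone,
\[
0\le\E\,Z'HZ=n(n-1)\,\theta'H\theta+n\sum_j|\theta_j|H_{jj}\le n(n-1)\,\theta'H\theta+2nM .
\]
By homogeneity, every $\theta\in\mathbb R^{pm}$ satisfies
\[
\theta'H\theta\ge-\frac{2M}{n-1}\|\theta\|_1^2\ge-160\,\alpha\kappa\frac LN\|\theta\|_1^2 .
\]
Summing this over the $m$ blocks $\theta^{(i)}$ of a vector $\theta\in\mathbb R^q$ gives \eqref{eq:RE}, because $\sum_i\|\theta^{(i)}\|_1^2\le\|\theta\|_1^2$.

\paragraph{Noise.} We use the standard exponential supermartingale (see de la Pe\~na, Lai and Shao, 2009). Put $\sigma^2=\Lambda_{\max}(\Sigma)$. An entry of $N(\hat\gamma-\hG\beta^*)=\tv(\bX'\bE)$ has the form $D=\sum_ty_t\varepsilon_{it}$. Here $y_t$ is determined by the innovations before time $t$, and $\sum_ty_t^2=NS_{jj}$ for some $j$. Conditioning successively on the past gives $\E\exp(uD-u^2\sigma^2NS_{jj}/2)\le1$ for all real $u$. For $h>0$, the choices $u=\pm h/(2\sigma^2M)$ yield
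\[
\Pr(|D|>Nh,\ S_{jj}\le2M)\le2\exp\{-Nh^2/(4\sigma^2M)\}.
\]
Take $h=\frac12\bQ\sqrt{L/N}$. Since $\bQ\ge3(\sigma^2+M)\ge6\sigma\sqrt M$, the right side is at most $2e^{-2L}$. There are $q=e^L$ entries, so the probability that \eqref{eq:grid} holds and \eqref{eq:dev} fails is at most $2e^{-L}$. \qed

\subsection{Proof of Theorems 1 and 2}

In both theorems put $\lambda=\lambda_N\underline w\ge4\bQ\sqrt{L/N}$, $r=r_w$ and $x=\|v\|_2$. In Theorem \ref{thm:exact} we have $\rho=0$. By \eqref{eq:cov}, $\kappa\ge2p$, so \eqref{eq:N} allows us to work on the event of Proposition \ref{prop:event}.

Compare the objective at $\hb$ and at $\hb-tv$, use convexity of $\Omega$, divide by $t$ and let $t\downarrow0$. This gives
\[
2v'\hG v\le2v'(\hat\gamma-\hG\beta^*)+\lambda_N\{\Omega(\beta^*)-\Omega(\hb)\}.
\]
The first term on the right is at most $\lambda\|v\|_1/4$ by \eqref{eq:dev}. The difference $|\beta_j^*|-|\hb_j|$ is at most $|v_j|$ on $J$, and at most $2|\beta_j^*|-|v_j|$ on $J^C$. So the second term is at most $\lambda(r\|v_J\|_1-\|v_{J^C}\|_1+2\rho)$. Since $\|v_J\|_1\le\sqrt k\,x$,
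\begin{equation}\label{eq:basic}
\frac2\lambda v'\hG v+\frac34\|v_{J^C}\|_1\le\Big(r+\frac14\Big)\sqrt k\,x+2\rho .
\end{equation}
Both terms on the left are nonnegative. Keeping only the first gives \eqref{eq:pred}. Keeping only the second, and using $\|v\|_1\le\sqrt k\,x+\|v_{J^C}\|_1$, gives \eqref{eq:l1}.

For \eqref{eq:l2}, let $\delta=18\sqrt{\kappa L/N}$. By \eqref{eq:N}, $\frac43(1+r)\sqrt k\,\delta\le\frac12$. If $x<\delta\|v\|_1$, then \eqref{eq:l1} gives $x\le x/2+\frac83\delta\rho$, that is, $x\le96\rho\sqrt{\kappa L/N}$. Otherwise \eqref{eq:RE} gives $2v'\hG v\ge\alpha x^2$, and \eqref{eq:basic} yields
\[
x^2\le\frac{1+4r}{4\alpha}\sqrt k\,\lambda\,x+\frac{2\lambda\rho}\alpha .
\]
For $b,c\ge0$, the inequality $x^2\le bx+c$ implies $x\le b+\sqrt c$. So \eqref{eq:l2} holds in both cases.

With $\rho=0$, inequalities \eqref{eq:l2}--\eqref{eq:pred} give the first three bounds of Theorem \ref{thm:exact}. The other two follow from
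\[
s_0\,|J\setminus\supp(\hb)|\le\|v\|_1,\qquad
\lambda_N\,|\supp(\tilde\beta)\setminus J|\le\|v_{J^C}\|_1\le\tfrac13(1+4r)\sqrt k\,x,
\]
where the last step is \eqref{eq:basic}.

For consistency, \eqref{eq:weak} sends each term of \eqref{eq:l2} to zero; for the third term we use $\sqrt\kappa\le\omega$, from \eqref{eq:compare}. The probability \eqref{eq:prob} tends to one because $N/p\ge160L\to\infty$. Finally, $\bQ\ge M\ge\alpha$ gives $\kappa\le p(\bQ/\alpha)^2$. Thus for bounded $p$, the first part of \eqref{eq:weak} implies that \eqref{eq:N} eventually holds. \qed

\subsection{Proof of Relation (\ref{eq:compare})}

We have $\kappa\ge2p$ by \eqref{eq:cov}. For $|z|=1$ and a unit vector $g\in\mathbb C^m$, the vector with blocks $g,zg,\dots,z^{p-1}g$ has squared norm $p$. The matrix $\tilde\bPhi(z)$ maps it to the vector with blocks $\bPhi(z)g,0,\dots,0$. Hence $\mu_{\min}(\tilde\bPhi)\le\mu_{\min}(\bPhi)/p$, and $\omega\ge a_1pM/(2\alpha)\ge6\kappa$. \qed

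\subsection{Proof of Proposition 2}

The transition matrix has operator norm at most $3/4$. So Assumption \ref{ass} holds, and $\alpha$, $M$, $\bQ$, $\omega$ and $\kappa$ stay between positive constants. Here $L=2\log N$, and in both parts $\underline w=1$.

(a) We have $k=1$, $r_w\le1$ and $\|\beta^*_{J^C}\|_1=1/4$. Since $L/N\to0$, the hypotheses of WSZM hold and $U(\rho_0)\to0$. Comparing \eqref{eq:obj} with its value at $\bB=0$ gives
\[
\lambda_NN^2|\hat\Phi_{12}|\le\|\bY\|_F^2/N .
\]
The right side has expectation at most $mM=NM$. Hence $\E|\hat\Phi_{12}|\le M/(N\lambda_N)\to0$. The claim follows from $\|v\|_2\ge|\hat\Phi_{12}-1/4|$.

(b) For large $N$ we have $r_w=W$, so \eqref{eq:N} holds if $c$ is small. Work on the event of Proposition \ref{prop:event}, whose probability tends to one, and suppose $\|v\|_2<1/4$. Then $\hat\Phi_{12}>0$, so the derivative of the objective in the corresponding coordinate $j$ vanishes. By \eqref{eq:dev} and the Cauchy--Schwarz inequality,
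\[
4c\bQ=\lambda_NW=2(\hat\gamma-\hG\beta^*)_j-2(\hG v)_j\le\lambda_N/4+2\sqrt{2M\,v'\hG v}.
\]
Since $\lambda_N\to0$, the quantity $v'\hG v$ is bounded below by a positive constant for large $N$. By \eqref{eq:pred}, it is also at most a constant times $\|v\|_2$. Thus $\|v\|_2$ is bounded away from zero on this event. \qed

\end{document}
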